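# The Randomized Evaluation Complexity of Convex Quadratic Minimax Problems with Lagrangian Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of the maximum of $m$ convex functions, each bounded by one in absolute value, over a known compact convex set. An evaluation returns all values and gradients at a point, together with one weighted sum of the Hessians. Only evaluations are counted. For convex quadratics, we give a randomized algorithm that reaches accuracy $\epsilon$ in $m^{1/4}\log(1/\epsilon)$ evaluations, up to powers of $\log m$ and $\log\log(1/\epsilon)$, regardless of dimension and conditioning. The bound extends to functions whose Hessians vary by a bounded factor.

We also prove that, for $\epsilon\le m^{-3/4}$, every randomized algorithm needs $\Omega(m^{1/4}/\log m)$ evaluations on some convex quadratic problem over a known polytope of dimension at most $m^6$. In particular, no rule for updating slack and minimax variables can improve the exponent. With $b$ weighted sums per evaluation, both results hold with $(m/b)^{1/4}$ in place of $m^{1/4}$, the lower bound for $\epsilon\le(b/m)^{3/4}$.

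**Keywords.** Minimax problems, two-step algorithms, Lagrangian Hessian, expensive function evaluations, randomized algorithms, lower complexity bounds.

**AMS subject classifications.** 90C25, 90C47, 90C60

## 1 Introduction

When evaluations dominate the cost of optimization, it pays to exploit every part of a problem that is known in closed form. Conn, Vicente, and Visweswariah [4] did this for minimax problems by reoptimizing the slack and minimax variables after each trust-region step. The update usually helped, but on some problems it greatly increased the number of iterations. They attributed this to its effect on the Hessian of the merit function, and left the design of better strategies open.

The cheap variables determine the weights with which the Hessians of the individual functions enter the model. We therefore ask how many evaluations are needed when the weights, and everything else that is cheap, are chosen in the best possible way. The problem is

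$$\text{minimize}\quad F(x)=\max_{1\le i\le m}f_i(x)\quad\text{subject to}\quad x\in X. \tag{1}$$

Here $m\ge2$, and $X\subset\mathbb R^n$ is a known compact convex set. Each $f_i$ is convex and twice continuously differentiable, with $|f_i|\le1$ on $X$. For a known $\rho\ge1$,

$$\nabla^2f_i(x)\preceq\rho\,\nabla^2f_i(x')\qquad\text{for all }x,x'\in X. \tag{2}$$

Convex quadratics satisfy (2) with $\rho=1$. The Hessians may be singular, and those of different functions need not be comparable. A point $x\in X$ is an $\epsilon$-solution if $F(x)\le F_*+\epsilon$, where $F_*$ is the optimal value.

An *evaluation* takes a point $x$ and $b$ weight vectors $\lambda\in\mathbb R^m$, where $1\le b\le m$ is fixed. It returns all $f_i(x)$, all $\nabla f_i(x)$, and $\sum_i\lambda_i\nabla^2f_i(x)$ for each weight vector. The case $b=1$ is the usual interface between a model and a second-order solver. Other computation is not charged.

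We show that, for fixed $\rho$ and for $m^{-O(1)}\le\epsilon\le(b/m)^{3/4}$, the randomized complexity of (1) is $(m/b)^{1/4}$ up to powers of $\log m$. The upper bound holds for every $X$ in every dimension. The lower bound uses quadratics and a particular polytope $X$ with many vertices.

For convex quadratics, interior-point methods take $O(\sqrt m\log(1/\epsilon))$ Newton steps, apart from the barrier for $X$ [8], [10], [11]. Each step uses one Lagrangian Hessian. This is the best published bound we know that is logarithmic in $1/\epsilon$ and independent of dimension and conditioning. Reweighting and ball acceleration give the exponent $1/3$ for particular problems, at the price of polynomial dependence on $1/\epsilon$ [2], [3]. For the maximum of $m$ least-squares losses, see Manoj [9]. These methods solve only linear systems, so our result improves their evaluation counts and not their running times. The second-order methods of Doikov and Nesterov [6] use the individual Hessians, which corresponds to $b=m$.

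Our algorithm combines a method of centers [14], multiplicative weights [1] with separate treatment of large violations [3], and the count-min sketch [5]. Random rounding, in the manner of Saks and Zhou [15], allows the sketch to be reused at no cost in the dimension. The lower bound embeds pointer chasing [12] in (1). It uses the alternating extraction argument of Dziembowski and Pietrzak [7]. As in adaptive sparse recovery [13], Gaussian noise limits the information in a real linear measurement.

Section 2 describes the algorithm, and Section 3 bounds its cost. Section 4 proves the lower bound. Section 5 gives consequences for two-step methods and for other convex problems, and Section 6 discusses the scope of the results.

## 2 A randomized centering algorithm

Let $Y$ be a known compact convex set. Let $\sigma_1,\dots,\sigma_m$ be concave functions whose negatives satisfy (2) on $Y$, and put $D=\{y\in Y:\sigma_i(y)\ge0\text{ for all }i\}$. For $\kappa\ge1$, call $y_0\in Y$ *$\kappa$-central* if all $\sigma_i(y_0)>0$ and

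$$\sum_i\frac{\sigma_i(y)}{\sigma_i(y_0)}\le\kappa m\qquad\text{for all }y\in D.$$

The algorithm of this section turns a $\kappa$-central point into a $\kappa'$-central point, where $\kappa'$ depends only logarithmically on $\kappa$ and $m$.

Translate so that $y_0=0$, and define

$$g_i=-\frac{\sigma_i}{\sigma_i(0)},\qquad a_i(h)=2-\nabla g_i(0)^\top h,\qquad r_i=g_i+a_i-1,$$

$$q_i(h)=\tfrac12h^\top\nabla^2g_i(0)h,\qquad \|h\|^2=\sum_iq_i(h).$$

Thus $r_i$ is the remainder of the linearization of $g_i$ at zero. One evaluation gives all the $a_i$ and the seminorm $\|\cdot\|$. By (2), for $h,h+d\in Y$,

$$\rho^{-1}q_i(d)\le g_i(h+d)-g_i(h)-\nabla g_i(h)^\top d\le\rho q_i(d). \tag{3}$$

We use the constants

$$R^2=4\rho\kappa m,\quad A=2\rho R^2,\quad L=\log A,\quad T=\lceil(2R^2/b)^{1/4}\rceil,\quad \beta=\frac m{R^2},\quad\gamma=\frac m{T^3}.$$

Note that $L\ge2$ and $L\ge1+\log(m+1)$. The initial localization set is

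$$C_1=\{h\in Y:\ \|h\|\le R,\ \ 1\le a_i(h)\le A\text{ for all }i\}.$$

On this set $|g_i|\le A$.

Let $G(v)=\log(1+\sum_ie^{v_i})$. At iteration $k$ we have weights $w_i\ge1$, multipliers $\Pi_k\ge0$, and a convex set $C_k$. The subproblem is to minimize $\Theta_k$ over $C_k$, where

$$\psi_k(h)=\beta\|h\|^2+\sum_iw_i\log\frac A{a_i(h)},\qquad \Psi_k=\psi_k+\gamma\Pi_k^\top g,\qquad\Theta_k=\Psi_k+\gamma\,G\circ g.$$

**Algorithm 2.1 (Centering)**

1. Set $w_i=1$ for all $i$, $\Pi_1=0$, and $k=1$.
2. Compute an approximate solution $\hat h_k\in C_k$ of the subproblem by Algorithm 2.2.
3. Shift the grid $A^{-1}\mathbb Z$ by a fresh uniform random offset. Round $a_i(\hat h_k)$ and $r_i(\hat h_k)$ up to this grid, obtaining $\tilde a_i^k$ and $\tilde r_i^k$. Set
$$\tilde g_i^k=\tilde r_i^k-\tilde a_i^k+1,\qquad\Pi_{k+1}=\Pi_k+\nabla G(\tilde g^k).$$
4. If $\max_i\tilde g_i^k>9LT^2$, set $C_{k+1}=C_k$. Otherwise call the iteration *successful* and do the following.

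   (a) If there was an earlier successful iteration, let $k'$ be the latest. Set $\xi_i^k=\tilde r_i^k/\tilde a_i^{k'}$, and multiply each $w_i$ by $1+\min\{1,\xi_i^k/(11\rho^2LT)\}$.

   (b) Using the updated weights, set
$$C_{k+1}=\Big\{h\in C_k:\ \sum_iw_iq_i(h)/\tilde a_i^k\le10\rho Lm\Big\}.$$
5. If $k<T$, increase $k$ and return to Step 2. Otherwise let $\bar h$ be the mean of $\hat h_k$ over the successful iterations, and return $\bar h/(1058\rho^4L^3)$.

The cut in Step 4(b) requires one weighted sum of Hessians, as does the form $\sum_i(\Pi_k)_iq_i$. The individual forms $q_i$ are unknown, and we estimate them by sketches.

A *sketch* consists of $J$ independent random partitions of $\{1,\dots,m\}$. In each partition, every index is assigned independently and uniformly to one of $bT$ groups. We obtain the sum of the $q_l$ over each group, at a cost of $JT$ evaluations per sketch.

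Let $q_i^{(1)},\dots,q_i^{(J)}$ be the sums for the groups containing $i$. Let $\hat q_i$ be the largest convex function below their pointwise minimum. Then $\hat q_i\ge q_i$. For any fixed $d$, Markov's inequality shows that, with probability at least $1-m2^{-J}$,

$$\min_sq_i^{(s)}(d)\le q_i(d)+\frac2{bT}\|d\|^2\qquad\text{for all }i. \tag{4}$$

Before Algorithm 2.1 starts, we draw $N$ independent sketches. The same $N$ sketches are used for every $k$.

**Algorithm 2.2 (Step 2 of Algorithm 2.1)**

1. Set $h^{(0)}=0$.
2. For $j=1,\dots,N$, evaluate at $h^{(j-1)}$, and let $l$ be the linearization of $g$ there. With $\hat q$ from sketch $j$ and $d=h-h^{(j-1)}$, let $h^{(j)}$ minimize over $C_k$ the known convex function
$$\psi_k(h)+\gamma\Pi_k^\top\big(l(h)+\rho q(d)\big)+\gamma G\big(l(h)+\rho\hat q(d)\big). \tag{5}$$
3. Return $\hat h_k=h^{(N)}$.

## 3 Complexity of the centering algorithm

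Let $h_k$ be an exact minimizer of $\Theta_k$ over $C_k$. Call a run *faithful* if, for every $k$, rounding the values at $h_k$ in Step 3 would give the same numbers as rounding those at $\hat h_k$. We first analyze faithful runs, and then show that a run is faithful with high probability.

**Proposition 3.1** *In a faithful run, $D\subseteq C_k$ and $\sum_iw_i\le2m$ throughout, and more than $T/2$ iterations are successful. Moreover, $\Theta_k(0)-\Theta_k(h_k)\le4mL$, and the weights in $\Theta_k$ satisfy*

$$\sum_iw_i\frac{a_i(h)}{a_i(h_k)}\le5mL\qquad\text{for all }h\in D. \tag{6}$$

**Proof:** Let $h\in D$. Applying (3) at $h/2$ in both directions gives $-g_i(h/2)\ge q_i(h)/(4\rho)$. Since $h/2\in D$, centrality yields $\|h\|\le R$. Also $a_i=1+r_i-g_i$, so

$$1\le a_i(h)\le1+\rho R^2+\kappa m\le A,\qquad q_i(h)\le\rho r_i(h)\le\rho a_i(h). \tag{7}$$

Hence $D\subseteq C_1$.

In Step 4(a), the cut made at iteration $k'$, together with $r_i\le\rho q_i$, gives

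$$\sum_iw_i\xi_i^k\le10\rho^2Lm+A^{-1}\sum_iw_i\le11\rho^2Lm,$$

as long as $\sum_iw_i\le2m$. Each update therefore adds at most $m/T$ to $\sum_iw_i$, and the bound $2m$ follows by induction.

Define

$$E_k=\min_{C_k}\Psi_k,\qquad v_k=\max\{0,\max_ig_i(h_k)\},\qquad\pi=\nabla G(g(h_k)).$$

The convex function $\Psi_k+\gamma\pi^\top g$ has the same gradient as $\Theta_k$ at $h_k$, so $h_k$ minimizes it over $C_k$. The difference $G(g(h_k))-\pi^\top g(h_k)$ is the entropy of a distribution on $m+1$ points. Hence $\pi^\top g(h_k)\ge v_k-\log(m+1)$.

Since $u^\top\nabla^2G\,u\le\|u\|_\infty^2$, faithfulness gives $\|\nabla G(\tilde g^k)-\pi\|_1\le1/A$. Replacing $\pi$ by $\nabla G(\tilde g^k)$ thus changes $\pi^\top g$ by at most one on $C_k$. As the weights do not decrease and the sets do not grow,

$$E_{k+1}\ge E_k+\gamma(v_k-L). \tag{8}$$

Now $E_1\ge0$, so $E_k\ge-mL$. Every $C_k$ contains zero, so $E_{T+1}\le\Psi_{T+1}(0)\le2mL$. Summing (8) gives $\sum_kv_k\le3LT^3$. An unsuccessful iteration has $v_k>8LT^2$, so there are fewer than $T/2$ of them. Furthermore, $\Theta_k(0)\le3mL$ and $\Theta_k(h_k)\ge E_k\ge-mL$.

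Finally, assume $D\subseteq C_k$, and let $h\in D$. Let $\Omega=\Theta_k-\sum_iw_i\log(A/a_i)$, which is convex. Optimality of $h_k$ gives

$$\sum_iw_i\frac{a_i(h)}{a_i(h_k)}\le\sum_iw_i+\Omega(h)-\Omega(h_k).$$

Here $\Omega(h)\le m+\gamma\log(m+1)\le mL$ and $\Omega(h_k)\ge E_k-2mL\ge-3mL$. This proves (6). Step 4(a) at most doubles each weight, and $\tilde a_i^k\ge a_i(h_k)$. So (6) and (7) show that $h$ satisfies the new cut, and $D\subseteq C_{k+1}$. □

**Proposition 3.2** *A faithful run returns a $\kappa'$-central point, with $\kappa'=21160\rho^4L^4$.*

**Proof:** Let $S$ be the set of successful iterations, so that $T<2|S|$. Fix $i$, and put $\bar a=a_i(\bar h)\ge1$. Since $\tilde a_i^k\le2a_i(\hat h_k)$, we have $\sum_{k\in S}\tilde a_i^k\le2|S|\bar a$.

Use $w_i\le2m$ and the inequality $1+t\ge2^t$ on $[0,1]$ to obtain

$$\sum_k\min\{1,\xi_i^k/(11\rho^2LT)\}\le\log_2(2m)\le2L-1. \tag{9}$$

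Call $k\in S$ *exceptional* if it is the first element of $S$ or if $\xi_i^k>11\rho^2LT$. By (9), there are at most $2L$ exceptional iterations. They satisfy $\tilde r_i^k\le\tilde a_i^k+9LT^2$, and so

$$\sum_{k\text{ exceptional}}\sqrt{\tilde r_i^k}\le|S|\sqrt{2\bar a}+6L^{3/2}T.$$

For the other $k\in S$ we have $\tilde r_i^k=\xi_i^k\tilde a_i^{k'}$. By (9) and the Cauchy–Schwarz inequality,

$$\sum_{k\text{ not exceptional}}\sqrt{\tilde r_i^k}\le\sqrt{22\rho^2L^2T\cdot2|S|\bar a}\le|S|\rho L\sqrt{88\bar a}.$$

Because $\sqrt{q_i}$ is a seminorm and $q_i(\hat h_k)\le\rho\tilde r_i^k$, these estimates imply

$$\sqrt{q_i(\bar h)}\le23(\rho L)^{3/2}\sqrt{\bar a}.$$

Put $K=529\rho^4L^3$ and $\theta=1/(2K)$. The returned point $\theta\bar h$ lies in $Y$ and satisfies

$$-g_i(\theta\bar h)\ge1-2\theta+\theta\bar a-\theta^2K\bar a\ge\frac{a_i(\bar h)}{4K}>0.$$

For $h\in D$ we have $0\le-g_i(h)\le a_i(h)$. Also $a_i(\hat h_k)\ge a_i(h_k)/2$. Convexity of $t\mapsto1/t$ and (6) now give

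$$\sum_i\frac{g_i(h)}{g_i(\theta\bar h)}\le\frac{4K}{|S|}\sum_{k\in S}\sum_i\frac{a_i(h)}{a_i(\hat h_k)}\le40KLm.\qquad\square$$

Estimate (4) applies only to directions that are independent of the sketch. Step 3 provides this independence, even though the sketches are reused.

**Proposition 3.3** *Let $0<\delta\le1/2$. There are choices $N=O(\rho^2\log(A/\delta))$ and $J=O(\log(A/\delta))$ for which a run is faithful with probability at least $1-\delta$.*

**Proof:** Consider the *ideal run* that uses $h_k$ in place of $\hat h_k$, with the same offsets. It is faithful, and its subproblems do not depend on the sketches. Apply Algorithm 2.2 to each of these subproblems.

At inner iteration $j$, the direction $d=h_k-h^{(j-1)}$ depends only on the offsets and on sketches $1,\dots,j-1$. Thus (4) holds for this direction and sketch $j$, simultaneously for all $k$ and $j$, with probability at least $1-mTN2^{-J}$. Assume that it does.

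Write $h=h^{(j-1)}$ and $\theta=1/(2\rho^2)$. By (3) and (4),

$$l_i(h+\theta d)+\rho\hat q_i(\theta d)\le(1-\theta)g_i(h)+\theta g_i(h_k)+\frac\theta{bT}\|d\|^2.$$

With $q_i$ in place of $\hat q_i$, the same inequality holds without its last term. The function $G$ is convex and monotone, and $G(v+t\mathbf 1)\le G(v)+t$ for $t\ge0$. Hence the value of (5) at $h+\theta d$ is at most

$$(1-\theta)\Theta_k(h)+\theta\Theta_k(h_k)-\theta\Big(\beta(1-\theta)-\frac\gamma{bT}\Big)\|d\|^2.$$

The last bracket is nonnegative, since $bT^4\ge2R^2$. The model (5) is an upper bound for $\Theta_k$. By Proposition 3.1, therefore,

$$\Theta_k(\hat h_k)-\Theta_k(h_k)\le\eta:=4mL(1-\theta)^N.$$

Optimality of $h_k$ and the curvature of $\psi_k$ give

$$\beta\|\hat h_k-h_k\|^2+\frac1{2A^2}\sum_i\big(a_i(\hat h_k)-a_i(h_k)\big)^2\le\eta.$$

Condition (2) implies $|\nabla r_i(h)^\top d|\le2\rho\|h\|\|d\|$. So each $a_i$ and each $r_i$ differs by at most $2A\sqrt\eta$ between the two points.

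The offset at iteration $k$ is independent of both points. The probability that these estimates hold and some rounded value nevertheless differs is thus at most $4mTA^2\sqrt\eta$. Choose $N$ to make this at most $\delta/2$, and then choose $J$ with $mTN2^{-J}\le\delta/2$. Outside these two events, induction on $k$ shows that the actual and ideal runs have the same subproblems and rounded values. □

**Theorem 3.1** *Let $0<\epsilon,\delta\le1/2$, and put $\Lambda=\log(\rho m\log(4/\epsilon)/\delta)$. Under the assumptions of Section 1, a randomized algorithm finds an $\epsilon$-solution of (1), with probability at least $1-\delta$, in*

$$O\big(\rho^8\Lambda^7\,(m/b)^{1/4}\log(1/\epsilon)\big)$$

*evaluations. The implied constant is absolute. The algorithm uses only points of $X$ and nonnegative weights.*

**Proof:** Take $y=(x,z)$ and $Y=X\times[-1,3]$. For a level $U$, use $2m$ slacks: the functions $z-f_i(x)$, and $m$ copies of $U-z$. We apply the preceding results with $2m$ in place of $m$. For $U=3$, every point $(x,2)$ with $x\in X$ is 4-central.

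Choose $\kappa=c(\rho\log(2\rho m))^4$, with $c$ so large that $\kappa\ge2\kappa'$. This is possible because $\kappa'$ depends logarithmically on $\kappa$.

From a $\kappa$-central point, a faithful run produces a $\kappa'$-central point $(x,z)$. Testing its centrality at $(x_*,F_*)$, where $x_*$ solves (1), gives

$$U-z\ge\frac{U-F_*}{2\kappa'}.$$

Replace $U$ by $(U+z)/2$. The set $D$ shrinks, and each ratio in the definition of centrality at most doubles. So $(x,z)$ is $\kappa$-central for the new level. We still have $F(x)<U$, and $U-F_*$ has been multiplied by at most $1-1/(4\kappa')$.

After $\lceil4\kappa'\log(4/\epsilon)\rceil$ runs, $x$ is an $\epsilon$-solution. Divide $\delta$ equally among the runs. Each run costs $O(NJT)$ evaluations, where $N=O(\rho^2\Lambda)$, $J=O(\Lambda)$, and $T=O(\rho^{5/4}\Lambda(m/b)^{1/4})$. Multiplying these bounds proves the theorem. □

## 4 A lower bound for randomized algorithms

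We now show that the exponent cannot be improved. The notation in this section is independent of that in Sections 2 and 3. Evaluations may be made anywhere in $\mathbb R^n$, with weights of either sign.

**Theorem 4.1** *There is an absolute constant $c_0>0$ with the following property. Suppose $Q=c_0(m/b)^{1/4}/\log m\ge1$. Then there is a polytope $X\subset\mathbb R^n$, with $n\le m^6$, such that every randomized algorithm making at most $Q$ evaluations fails, with probability greater than $1/2$, to find a $(b/m)^{3/4}$-solution of some instance of (1). In that instance, the $f_i$ are convex quadratic forms with values in $[0,1]$ on $X$.*

The Hessians will store random tables, and $X$ will be the convex hull of all possible sequences of table lookups. A nearly optimal point must identify the correct sequence. An evaluation reveals only a small fraction of each table, and allows the algorithm to advance only one step along that sequence.

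Let $p$ be the largest prime with $p^4\le m/b$, so that $p\ge(m/b)^{1/4}/2$. Set

$$T=\lfloor Q\rfloor+1,\qquad\ell=\lceil2\log_2m\rceil,\qquad\tau=T\ell,\qquad\delta=m^{-2}.$$

We have $T\le4c_0p/\log m$. By taking $c_0$ small, we may assume that $m$ and $p/\log m$ exceed any prescribed constant, and that $p\ge32\tau$.

### 4.1 Tables and quadratic forms

Identify the indices $1,\dots,m$ with distinct vectors of $\mathbb F_p^r$, where $p^{r-1}<m\le p^r$. A *strand* is a pair $\omega=(\omega_1,\omega_0)$, with $\omega_1:\mathbb F_p^r\to\mathbb F_p^3$ linear and $\omega_0\in\mathbb F_p$. The number of strands is $K=p^{3r+1}\in[m^3,m^4]$.

By the Gilbert–Varshamov bound [17], there is a binary code $\mathcal C$ of length $Kp$, relative distance at least $1/4$, and size $2^k$, where $k=\lceil Kp/6\rceil$. View a codeword $y$ as $K$ unit vectors $y_\omega\in\{\pm p^{-1/2}\}^p$. Distinct codewords then satisfy

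$$K^{-1}\sum_\omega y_\omega^\top y'_\omega\le\tfrac12. \tag{10}$$

There are $\tau$ independent *tables*, arranged in $T$ stages of $\ell$ tables each. We describe one table.

Its set of *addresses* is $\mathcal A=\{1,\dots,m\}\times\mathbb F_p^2$. Each address $\nu$ holds an independent uniform codeword $y_\nu$, called its *secret*.

Its *cells* are the triples $c=(\omega,u,v)$, with $u\in\mathbb F_p^3$ and $v\in\mathbb F_p$. Each cell has its own variables $x_c=(\alpha_c,\beta_c)\in\mathbb R^p\times\mathbb R^p$. Index $i$ *sees* this cell if $\omega_1(i)=u$.

In strand $\omega$, the address $\nu=(i,a,e)$ occupies the cell

$$c(\nu,\omega)=(\omega,\ \omega_1(i),\ e+a\omega_0).$$

Two distinct addresses occupy the same cell in at most a fraction $1/p$ of the strands. Indeed, different indices $i$ have the same image for a fraction $p^{-3}$ of the maps $\omega_1$. Different pairs $(a,e)$ give the same last coordinate for at most one $\omega_0$.

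Suppose $i$ sees $c=(\omega,u,v)$. Let $U_{ic}$ be the $p\times p$ matrix whose column $a$ is $y_{\nu,\omega}$, where $\nu=(i,a,v-a\omega_0)$. Define a symmetric matrix $H_{ic}$ by

$$x_c^\top H_{ic}x_c=\|U_{ic}\alpha_c-\beta_c\|_2^2+x_c^\top\big(p^{-3}I+\tfrac12p^{-5}Z_{ic}\big)x_c.$$

The matrices $Z_{ic}$ are symmetric, with independent standard normal entries on and above the diagonal. Summing over the cells of all tables, set

$$f_i(x)=\frac1K\sum_{c:\ i\text{ sees }c}x_c^\top H_{ic}x_c.$$

The dimension is $2\tau Kp^5\le m^6$, and there are at most $m^6$ normal variables. With probability at least $9/10$, all of them have absolute value at most $p$. Call such an instance *admissible*. In an admissible instance,

$$0\preceq p^{-3}I+\tfrac12p^{-5}Z_{ic}\preceq2p^{-3}I,$$

so every $f_i$ is convex.

### 4.2 The feasible set

We need the following standard existence result for randomness extractors [16]. Distances between distributions are in total variation.

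**Proposition 4.1** *Let $\mathcal S,\mathcal Y,\mathcal Z$ be finite sets, and let $H\le|\mathcal Y|$ be a positive integer. Suppose $\delta^2|\mathcal S|\ge\log|\mathcal Y|$ and $\delta^2H\ge|\mathcal Z|$. There is a map $E:\mathcal S\times\mathcal Y\to\mathcal Z$ with the following property. If no value of a random variable $y$ has probability above $1/H$, then the distance of $E(s,y)$ from uniform, averaged over $s$, is at most $\delta$.*

**Proof:** By convexity, it suffices to consider $y$ uniform on $H$ points. Choose $E$ at random, and fix the support of $y$ and a set $\Gamma\subseteq\mathcal S\times\mathcal Z$. By Hoeffding's inequality, the frequency of $(s,E(s,y))\in\Gamma$ exceeds the density of $\Gamma$ by more than $\delta$ with probability at most $\exp(-2\delta^2H|\mathcal S|)$. There are at most $|\mathcal Y|^H2^{|\mathcal S||\mathcal Z|}<\exp(2\delta^2H|\mathcal S|)$ choices of support and $\Gamma$. □

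Apply this result with

$$\mathcal Y=\mathcal C^\ell,\qquad|\mathcal S|=\lceil\ell k/\delta^2\rceil,\qquad\mathcal Z=\mathcal A^\ell\times\mathcal S,\qquad H=2^{\lfloor k/2\rfloor}.$$

The hypotheses hold because $k\ge m^3$, whereas $\log|\mathcal Z|=O(\log^2m)$.

A *state* $z=(\nu_1,\dots,\nu_\ell,s)\in\mathcal Z$ names one address in each table of a stage. A *path* starts from a fixed state $z_1$, to be chosen below. At stage $t$, in state $z_t=(\nu_1,\dots,\nu_\ell,s)$, it proposes arbitrary codewords $y^1,\dots,y^\ell$. It then moves to

$$z_{t+1}=E\big(s,(y^1,\dots,y^\ell)\big).$$

The *true path* always proposes the secrets at its addresses.

Each path defines a vector in $\mathbb R^n$. Suppose that in some table it uses the address $\nu=(i,a,e)$ and proposes $y$. In each cell $c(\nu,\omega)$ of that table, set $\alpha_c$ equal to the $a$-th coordinate vector and $\beta_c=y_\omega$. Set all other variables of the table to zero.

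Let $X$ be the convex hull of the vectors of all paths. It depends neither on the secrets nor on the noise.

**Proposition 4.2** *In an admissible instance, $0\le f_i\le5\tau$ on $X$. If $x\in X$ and $F(x)\le F_*+5\tau/p^3$, then every representation of $x$ as a convex combination of paths gives weight greater than $1/2$ to the true path.*

**Proof:** A path occupies $K$ cells in each table. In each of them $\|x_c\|_2^2=2$, and every residual $U_{ic}\alpha_c-\beta_c$ has norm at most two. The bound $5\tau$ follows at the vertices, and hence on $X$.

Consider the true path in one table, at the address $(i,a,e)$. Its residuals for index $i$ vanish. Any other index sees only a fraction $p^{-3}$ of the occupied cells. Adding the perturbation terms gives $F_*\le8\tau/p^3$. Thus the point $x$ in the statement satisfies

$$F(x)\le\frac{13\tau}{p^3}\le\frac1{64\tau^2}.$$

Fix a representation of $x$ and a table. Let $\nu=(i,a,e)$ be the true address in that table. Let $w$ be the total weight of the paths that use $\nu$ but propose a wrong codeword. Consider the linear functional

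$$\frac1K\sum_\omega y_{\nu,\omega}^\top\big(U_{ic}\alpha_c-\beta_c\big),\qquad c=c(\nu,\omega).$$

At $x$ it is at most $\sqrt{f_i(x)}$, by the Cauchy–Schwarz inequality. On a path that uses $\nu$, it is zero if the proposal is correct, and at least $1/2$ otherwise, by (10). On any other path it is at least $-2/p$. Hence

$$w\le2\sqrt{F(x)}+4/p.$$

Every path other than the true one makes a first wrong proposal, and does so at a true address. The total weight of these paths is therefore at most $\tau(2\sqrt{F(x)}+4/p)\le3/8$. □

### 4.3 The information in an evaluation

We first consider a deterministic algorithm. We let each table answer a query separately. A table reports $H_{ic}x_c$ for every relevant pair $(i,c)$. For every cell and each of the $b$ weight vectors, it also reports $\sum_{i\text{ sees }c}\lambda_iH_{ic}$. These replies determine the result of the evaluation.

The number of linear functionals of its matrices that a table reports in one evaluation is at most

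$$(mKp)(2p)+b(Kp^4)\,p(2p+1)\le5mKp^2.$$

In comparison, the table holds $|\mathcal A|k\ge mKp^3/6$ secret bits.

Given the replies, call a value of $y_\nu$ *heavy* if its conditional probability exceeds $1/H$. Let $\pi_\nu$ be the conditional probability that $y_\nu$ takes a heavy value.

**Proposition 4.3** *Fix the data of all tables but one. After at most $T-1$ evaluations, the remaining table satisfies $|\mathcal A|^{-1}\sum_\nu\pi_\nu\le1/2$, with probability at least $1-\delta$.*

**Proof:** Let $Y$ be the collection of secrets in the table. List the entries on and above the diagonals of its matrices, and divide by $p^{-5}/2$. The resulting vector is $\mu(Y)$ plus a standard normal vector, where $\|\mu(Y)\|_2\le B:=m^5$.

The replies consist of $J\le5TmKp^2$ adaptively chosen linear functionals of this vector. Orthonormalize them in order, discarding dependent ones. For the purposes of this proof, pad the list with further orthonormal functionals to a fixed length, and give the padding likelihood the same value for every $Y$ by replacing its answers with independent $N(0,1+B^2)$ variables.

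Given $Y$ and the earlier answers, each genuine answer is normal with variance one and mean at most $B$ in absolute value. Its density is everywhere at most $3B$ times the density of $N(0,1+B^2)$.

Let $u$ be the vector of answers, $P(u)$ its marginal density, and $P_0(u)$ the product of the reference normal densities. Bayes' formula gives

$$\Pr(Y=y\mid u)\le2^{-|\mathcal A|k}(3B)^J\,P_0(u)/P(u).$$

The last ratio has expectation one. It is therefore at most $1/\delta$ with probability at least $1-\delta$. On this event, the conditional entropy of $Y$, in bits, is at least

$$|\mathcal A|k-J\log_2(3B)-\log_2(1/\delta)\ge\tfrac78|\mathcal A|k,$$

provided $c_0$ is small enough.

There are fewer than $H$ heavy values for each address. So $y_\nu$ has conditional entropy at most $1+k-\pi_\nu k/2$. Subadditivity of entropy gives $|\mathcal A|^{-1}\sum_\nu\pi_\nu\le1/4+2/k\le1/2$. □

**Proof of Theorem 4.1:** From now on, $z_t$ denotes the states of the true path. Let $V_t$ consist of the replies to the first $t$ evaluations and all the data of stages $1,\dots,t$. It determines $z_{t+1}$ and the next query.

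Each reply depends on only one table and on a query determined by the past. The likelihood therefore factors over the tables, and the unrevealed tables are conditionally independent given $V_t$.

Let $\Delta_t$ be the expected distance from uniform of the conditional law of $z_{t+2}$ given $V_t$. We claim that $z_1$ can be chosen so that

$$\Delta_t\le(t+1)(\ell+2)\delta,\qquad0\le t\le T-1. \tag{11}$$

Consider one stage and the conditional law of its tables after some replies. For $z\in\mathcal Z$, let $\phi(z)$ be the distance from uniform of the state obtained by applying the true secrets of this stage to $z$.

For fixed addresses $\nu_1,\dots,\nu_\ell$, the tuple of secrets has probability at most $1/H$ unless all its components are heavy. By independence, that exceptional event has probability $\prod_j\pi_{\nu_j}$, with one factor from each table. Redistributing this mass shows that the tuple is within distance $\prod_j\pi_{\nu_j}$ of a distribution to which Proposition 4.1 applies.

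If the conclusion of Proposition 4.3 holds for all $\ell$ tables, the average of this product over the addresses is at most $2^{-\ell}$. Consequently,

$$\mathbb E\Big[\frac1{|\mathcal Z|}\sum_z\phi(z)\Big]\le\ell\delta+2^{-\ell}+\delta\le(\ell+2)\delta. \tag{12}$$

Applied to the first stage before any evaluation, (12) provides a state $z_1$ for which (11) holds at $t=0$. This choice does not depend on the algorithm.

Now suppose (11) holds for some $t<T-1$. Let $W$ consist of $V_t$ and the replies of stages $t+2,\dots,T$ to evaluation $t+1$. Then $V_{t+1}$ is obtained from $W$ by adding the data of stage $t+1$. This addition does not change the conditional law of stage $t+2$. With $\phi_W$ the function $\phi$ for stage $t+2$ given $W$, we thus have

$$\Delta_{t+1}=\mathbb E\,\phi_W(z_{t+2}).$$

Given $V_t$, the state $z_{t+2}$ depends only on stage $t+1$, and so it is independent of $W$. Since $0\le\phi_W\le1$, replacing it by a uniform state changes the expectation by at most $\Delta_t$. Now (12) proves (11) for $t+1$.

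It follows that, after $T-1$ evaluations, the algorithm can guess $z_{T+1}$ with probability at most

$$|\mathcal Z|^{-1}+T(\ell+2)\delta\le1/5.$$

By averaging over its random choices, the same holds for a randomized algorithm.

Divide all the $f_i$ by $5\tau$. Admissible instances then have values in $[0,1]$ on $X$. Since $(b/m)^{3/4}\le p^{-3}$, Proposition 4.2 shows that a $(b/m)^{3/4}$-solution determines the true path, and hence $z_{T+1}$. An algorithm that succeeded with probability at least $1/2$ on every admissible instance would guess $z_{T+1}$ with probability at least $9/20$. This is a contradiction. □

## 5 Applications

We first return to two-step methods. The merit function used for minimax problems in [4] is

$$\Phi(x,z,u)=z+\sum_i\lambda_ic_i+\frac1{2\mu}\sum_is_{ii}c_i^2,\qquad c_i=z-f_i(x)-u_i.$$

Second derivatives of the $f_i$ enter $\nabla^2\Phi$ only through

$$-\sum_i\Big(\lambda_i+\frac{s_{ii}c_i}{\mu}\Big)\nabla^2f_i(x).$$

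An iteration that evaluates a trial point, changes $(z,u)$ by an arbitrary rule, and forms $\nabla\Phi$ and $\nabla^2\Phi$ can therefore be simulated by two evaluations with $b=1$. Theorem 4.1 has the following consequence.

**Corollary 5.1** *Any method of this form that solves all convex quadratic instances of (1) to accuracy $m^{-3/4}$, with probability at least $1/2$, needs $\Omega(m^{1/4}/\log m)$ iterations in the worst case. This holds for all rules governing the second step, the multipliers, and the penalty parameter, even if $X$ is handled exactly.*

Next, consider minimizing $f_0$ over $X$ subject to $f_i\le0$, $i=1,\dots,m$. Assume that the problem is feasible, with optimal value $f_*$, and that all the functions satisfy the assumptions of Section 1. The functions

$$f_0,\qquad f_0+(3/\epsilon)f_i,\quad i=1,\dots,m,$$

also satisfy (2). An $\epsilon$-solution of their minimax problem has $f_0\le f_*+\epsilon$ and $f_i\le\epsilon$. After scaling by $\epsilon/4$, Theorem 3.1 finds such a point within the same order of evaluations. This covers convex quadratically constrained quadratic programs.

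Finally, suppose that each $f_i$ is a convex quadratic plus a nonnegative combination of exponentials $\exp(a^\top x)$, and that $|f_i|\le1$ on $X$. Posynomial delay models take this form in logarithmic variables. Suppose also that every exponent varies by at most $\Delta\ge1$ on $X$.

Condition (2) then holds with $\rho=e$ on each set $x+(X-x)/\Delta$, $x\in X$. By convexity, minimizing over this set to accuracy $\epsilon/(2\Delta)$ gives a point $x_+$ with

$$F(x_+)-F_*\le(1-1/\Delta)(F(x)-F_*)+\epsilon/(2\Delta).$$

Hence $\lceil\Delta\log(4/\epsilon)\rceil$ applications of Theorem 3.1 suffice.

## 6 Concluding remarks

For convex quadratic minimax problems over known convex sets, and accuracies $m^{-O(1)}\le\epsilon\le(b/m)^{3/4}$, we have determined the randomized evaluation complexity up to logarithmic factors. With one Lagrangian Hessian per evaluation, it is the square root of the interior-point bound. The same balance appears in both proofs. In $T$ evaluations one can resolve curvature into about $bT$ groups, and about $(m/(bT))^{1/3}$ sequential steps remain necessary.

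The results count evaluations only. The subproblems are convex but may be costly, the powers of $\rho$ and of the logarithms have not been optimized, and we make no claim about practical performance. The lower bound uses the freedom to choose a complicated known polytope, so it does not settle the case in which $X$ is a box or a ball.
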